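\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ff}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The Optimal Prediction Error of Recurrent Neural Networks\\ on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent neural networks (RNNs) can be trained to predict a graph invariant from the entries of the adjacency matrix. Sample complexity bounds say when training finds the best network in a class, but they do not say how good that network is. We determine its error on dense Erd\H{o}s--R\'enyi graphs with $n$ vertices. Suppose the upper triangle of the matrix is read row by row. For every noise-stable invariant, we give an asymptotically exact formula for the smallest mean squared error of any recurrent model with a given memory. Each subgraph pattern in the Fourier expansion of the invariant is predictable up to an explicit rational fraction of its variance. Between $\log n$ and $n$ bits, only unions of stars contribute. Between $n\log n$ and $n^2$ bits, the fraction is the probability that the pattern can be dismantled leaf by leaf as its edges are read. For example, it is $4/5$ for the five-vertex path in one pass, and zero for every pattern with a cycle. Thus no model with subquadratic memory improves on message passing. The result extends to several passes and arbitrary input orders. Finally, a single-layer ReLU RNN with $\mathcal{O}(n\log^2 n)$ units approaches the one-pass optimum after training on a number of graphs that does not depend on $n$.
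\end{abstract}

\section{Introduction}

The error of a learned predictor has two parts: the distance to the best model in its class, and the error of that best model. For recurrent networks, the first part is controlled by capacity bounds \citep{koiran,chen}. \citet{akpinar} applied such bounds to combinatorial graph problems. They feed the adjacency matrix of an $n$-vertex graph, one entry at a time, to an RNN with $n$ units, and show that $\tilde{\mathcal{O}}(n^6/\varepsilon^2)$ labeled graphs suffice to find a nearly best network. They point out that this leaves the second part open, and they study it through experiments on dense Erd\H{o}s--R\'enyi graphs. Yet the second part decides whether the approach can succeed at all. We therefore ask: \emph{How accurately can a recurrent network predict an invariant of a random graph? How many units and samples does it need to reach this accuracy?}

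\subsection{Contributions}

\textbf{Prediction with bounded memory.} We allow arbitrary state transitions and restrict only the number of bits in the state. Our lower bounds hence apply to ReLU networks, LSTMs and state-space models of any depth, provided they run at finite precision.

\begin{enumerate}[topsep=2pt]
\item[(1)] \emph{A formula for the optimal error.} The variance of a graph invariant splits into shares $w_H$ indexed by subgraph patterns $H$. For noise-stable invariants, we prove that the optimal mean squared error is asymptotically
\[
\sum_H (1-\rho(H))\,w_H ,
\]
where $\rho(H)$ is an explicit combinatorial probability (Theorem~\ref{thm:row}). One function $\rho$ applies throughout the range from $\log n$ to $n$ bits, and another throughout the range from $n\log n$ to $n^2$ bits.
\item[(2)] \emph{Other input formats.} The subquadratic characterization holds for every order of the vertex pairs (Theorem~\ref{thm:order}). We also prove lower bounds for the full symmetric matrix, in which every pair is shown twice (Theorem~\ref{thm:full}).
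\end{enumerate}

\textbf{Learning combinatorial graph problems.} A conventional architecture attains the optimum.

\begin{enumerate}[topsep=2pt]
\item[(3)] \emph{Near-linear width and constant sample size.} A single-layer ReLU RNN with $\mathcal{O}(n\log^2n)$ units competes with all one-pass models that have $o(n^2)$ bits. Only its output layer is trained, and the number of samples is independent of $n$ (Theorem~\ref{thm:learn}).
\end{enumerate}

Two restrictions should be kept in mind. First, the exact formula concerns inputs that list each pair once per pass. For the symmetric encoding of \citet{akpinar}, our bounds do not match on all patterns. Second, we do not know whether their example, the edge clique cover number, is noise stable. Our inequalities hold for it, as for every invariant, but with a gap equal to the variance carried by large patterns.

\subsection{Comparison with existing work on the limits of recurrent networks}

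\textbf{Estimation vs.\ approximation.} The bounds of \citet{koiran}, \citet{akpinar} and \citet{chen} compare a trained network with other networks of the same class. We fix the input distribution, and in return compare the network with the true labels and with every algorithm that has subquadratic memory.

\textbf{Worst case vs.\ average case.} Communication complexity yields memory lower bounds for RNNs on particular tasks, such as recognizing trees \citep{wen} and associative recall \citep{bhattamishra}. It also shows that triangle counting needs $\Omega(n^2)$ bits in the worst case \citep{baryossef}. These results use specially constructed inputs and determine an order of magnitude of memory. We use typical inputs, treat all noise-stable invariants at once, and obtain the leading constant of the error. We are not aware of an earlier result of this kind.

\textbf{Restricted vs.\ arbitrary computation.} Tree-shaped polynomials are known to describe first-order iterations on random matrices \citep{jones}, and to be optimal among constant-degree estimators of a rank-one signal \citep{montanari}. In those results the algorithm has a prescribed algebraic form. Here trees emerge from a memory bound alone, and the order of the input determines which trees are available.

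\subsection{Organization}

Section~\ref{sec:theory} states the error formula and its extensions. Section~\ref{sec:learning} applies it to learning. Section~\ref{sec:examples} evaluates it on examples, and Section~\ref{sec:conclusion} concludes. Further related work and all proofs are in the appendices.

\section{Prediction with bounded memory}
\label{sec:theory}

\subsection{Mathematical preliminaries}

\textbf{Statistical setting.} Fix $p\in(0,1)$; constants may depend on $p$. Let $G\sim G(n,p)$, let $N=\binom n2$, and let $A_e$ indicate that the pair $e$ is an edge. The target is a sequence of real-valued isomorphism invariants $\eta=\eta_n$. Limits are taken as $n\to\infty$.

\begin{definition}[Recurrent model]
Fix an order of the pairs, and let $x_1,\dots,x_{kN}$ list the bits $A_e$ in this order $k$ times. A \emph{recurrent model with $s$ bits and $k$ passes} has a fixed initial state $h^0$ and states $h^t=F_t(h^{t-1},x_t)\in\{0,1\}^s$. It outputs $F(h^{kN})\in\R$. The maps $F_t$ and $F$ are arbitrary. We write $R_{s,k}(\eta)$ for the smallest value of $\E[(F(h^{kN})-\eta(G))^2]$.
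\end{definition}

Both $s$ and $k\ge1$ may depend on $n$. A network with $a$ state variables of $q$ bits each has $s=aq$. Randomization does not reduce the error, since one can fix the best seed. The \emph{row order} is $12,13,\dots,1n,23,\dots$, and \emph{row $u$} consists of the pairs whose smaller endpoint is $u$.

\textbf{Variance shares.} A \emph{pattern} is a graph with at least one edge and no isolated vertices, taken up to isomorphism. It need not be connected. Let $\mathcal C(H)$ be the set of copies of $H$ in the complete graph, viewed as sets of pairs. Put
\[
\xi_e=\frac{A_e-p}{\sqrt{p(1-p)}},\qquad \xi_S=\prod_{e\in S}\xi_e .
\]
The $\xi_S$ form an orthonormal basis. Invariance gives the expansion \citep[cf.][]{janson}
\[
\eta=\E\eta+\sum_H\hat\eta(H)\sum_{S\in\mathcal C(H)}\xi_S .
\]
The \emph{share} of $H$ is $w_H=\hat\eta(H)^2|\mathcal C(H)|$, so that $\sum_Hw_H=\Var\eta$. We write $|H|$ for the number of edges and $w_{>K}=\sum_{|H|>K}w_H$.

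The invariant is \emph{noise stable} if $\lim_{K\to\infty}\limsup_n w_{>K}/\Var\eta=0$ \citep[cf.][]{bks}. It is \emph{Lipschitz} if the increment $\nabla_e\eta=\eta(G+e)-\eta(G-e)$ always lies in $[-1,1]$. Examples are the maximum cut, the minimum bisection and the densest subgraph of a given size. Since $\sum_H|H|w_H=p(1-p)\sum_e\E(\nabla_e\eta)^2$, Lipschitz invariants satisfy
\begin{equation}\label{eq:lip}
\Var\eta\le N/4,\qquad w_{>K}\le N/(4K).
\end{equation}

\begin{definition}[Peeling]
Cut the ordered list of pairs into consecutive \emph{epochs}. To peel a set $S$ of pairs, run through the epochs $k$ times. During an epoch, keep deleting edges of $S$ that belong to this epoch and have an endpoint of degree one in what remains of $S$. The set is \emph{peelable in $k$ passes} if no edge remains at the end.
\end{definition}

A deletable edge stays deletable, so the order of deletions within an epoch is irrelevant. For the row order, with each row as an epoch, we define two fractions:
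\begin{itemize}[noitemsep,topsep=2pt]
\item $\rho_k(H)$, for $k\ge1$, is the fraction of copies of $H$ that are peelable in $k$ passes;
\item $\rho_0(H)$ is the fraction of copies in which every component lies within a single row.
\end{itemize}
Both are probabilities over a uniformly random ordering of the vertices of $H$, and so they do not depend on $n$. They are multiplicative over components, and they vanish if $H$ contains a cycle.

\subsection{The optimal prediction error}

\subsubsection{Error for the row order}

\begin{theorem}[Optimal error of recurrent models]\label{thm:row}
Let the input be in row order, and suppose that either
\begin{enumerate}[noitemsep,topsep=2pt]
\item[(1)] $s/\log n\to\infty$ and $ks=o(n)$, in which case put $\rho=\rho_0$; or
\item[(2)] $s/(n\log n)\to\infty$ and $ks=o(n^2)$, in which case put $\rho=\rho_k$.
\end{enumerate}
Then, for every invariant $\eta$ and every fixed $K$,
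\[
\Big|R_{s,k}(\eta)-\sum_H(1-\rho(H))\,w_H\Big|\le w_{>K}+o(\Var\eta).
\]
In particular, the left side is $o(\Var\eta)$ if $\eta$ is noise stable, and $o(n^2)$ if $\eta$ is Lipschitz.
\end{theorem}
\begin{proof}
Peelable copies are summed by message passing. The main work is to show that the sum over the other copies is asymptotically uncorrelated with every function of the final state. See Appendices~\ref{app:game} and~\ref{app:main}.
\end{proof}

For noise-stable invariants, the theorem has three consequences. (1)~The optimal error has two plateaus as a function of memory. For example, $n^{1.99}$ bits are asymptotically no better than $n^{1.01}$ bits. (2)~On the second plateau, additional passes eventually recover the share of every forest. (3)~No part of the share of a pattern with a cycle is recovered while $ks=o(n^2)$. This range cannot be enlarged, because $N$ bits store the graph and give error zero.

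\subsubsection{Error for arbitrary orders}

\begin{theorem}[Arbitrary input orders]\label{thm:order}
Fix $K$, $L$ and $\beta>0$. For each $n$, take any order of the pairs and cut it into $L$ epochs of at most $\beta N$ pairs. Let $\rho(H)$ be the fraction of copies of $H$ that are peelable in $k$ passes, and put $\Phi_K=\sum_{|H|\le K}(1-\rho(H))w_H$. There is a constant $C_K$, depending only on $K$, such that for every invariant $\eta$,
\begin{align*}
R_{s,k}(\eta)&\ge\Phi_K-(C_K\sqrt\beta+o(1))\Var\eta &&\text{if } ks=o(n^2),\\
R_{s,k}(\eta)&\le\Phi_K+w_{>K}+(C_K\sqrt\beta+o(1))\Var\eta &&\text{if } s\ge2\beta N.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $\beta$ can be arbitrarily small, peeling describes the power of subquadratic memory for every order. In particular, no rearrangement of the input makes a cycle predictable.

\subsubsection{Error for the full symmetric matrix}

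Let $R^{\mathrm{full}}_{s,k}$ be the optimal error when each pass presents all $n^2$ entries row by row. Let $\mathcal H_1$ consist of the patterns with a component that is neither a star nor a triangle. Let $\mathcal H_2$ consist of the patterns with a cycle of length at least four.

\begin{theorem}[Symmetric encoding]\label{thm:full}
Let $r\in\{1,2\}$ and $ks=o(n^r)$. For every invariant $\eta$ and every fixed $K$,
\[
R^{\mathrm{full}}_{s,k}(\eta)\ge\sum_{H\in\mathcal H_r,\ |H|\le K}w_H-o(\Var\eta).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:full}.
\end{proof}

The upper bounds of Theorem~\ref{thm:row} also hold for this encoding, since a model can ignore the lower triangle.

\section{Application to learning combinatorial graph problems}
\label{sec:learning}

\subsection{Problem statement}

The invariant $\eta$ is now unknown. We are given $M$ independent graphs from $G(n,p)$ with their labels. The goal is a network that reads a new graph once, in row order, and has error close to $R_{s,1}(\eta)$.

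\subsection{Learning with single-layer RNNs}

We use the recurrence $h^t=(b+W^Th^{t-1}+U^Tx_t)_+$ with an affine readout, as in \citet{akpinar}, but without their norm constraints. The recurrent layer does not depend on $\eta$. It computes one feature for each forest with at most $K$ edges. The readout is fitted by estimating the covariance of each feature with the label, following the low-degree algorithm of \citet{lmn}.

\begin{theorem}[Sample complexity of optimal prediction]\label{thm:learn}
There is a constant $C=C(p)$ with the following property. Fix $K\ge1$ and $\varepsilon\in(0,1)$. For all large $n$ there is a recurrent layer with $\mathcal{O}_{K,\varepsilon}(n\log^2n)$ ReLUs, all taking values in $\{0,1\}$, and a rule for fitting its readout from $M\le C^K/\varepsilon^2$ samples. For every invariant $\eta$ and every $s=o(n^2)$, the fitted network $f$ satisfies
\[
\E\big[(f(G)-\eta(G))^2\big]\le R_{s,1}(\eta)+w_{>K}+(\varepsilon+o(1))\Var\eta ,
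\]
where the expectation includes the training sample.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:learn}.
\end{proof}

\subsection{Discussion of findings}

\textbf{Sample size.} For a Lipschitz invariant, take $K=\lceil1/\varepsilon\rceil$ in \eqref{eq:lip}. Then $2^{\mathcal{O}(1/\varepsilon)}$ samples bring the network within $\varepsilon n^2$ of every one-pass model with subquadratic memory. Here $n^2$ is the largest possible order of the variance, so the guarantee is at the scale of the fluctuations of the label. This does not contradict distribution-free bounds that grow with $n$, because it uses both the distribution and the symmetry of the target.

\textbf{Network size.} The results support the proposal of \citet{akpinar} to let the width grow linearly with $n$. Up to logarithmic factors, this is where the second plateau begins. Narrower networks can be strictly worse, as the examples below show. Wider ones bring no asymptotic gain until the state can hold a constant fraction of the input.

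\section{Worked examples for prediction performance}
\label{sec:examples}

\subsection{Example patterns: stars and paths}

For a tree $T$ to be peelable in one pass, all edges at its first vertex $a$ must be deleted in row $a$. This happens exactly when $a$ has at most one neighbor that is not a leaf. Let $T_a$ be the tree formed by the remaining edges. With $\rho_1(\emptyset)=1$, we obtain
\[
\rho_1(T)=\frac1{|V(T)|}\sum_{a}\rho_1(T_a),
\]
where the sum is over such vertices $a$. For the path $\mathsf P_v$ on $v\ge4$ vertices, this reads $\rho_1(\mathsf P_v)=\frac2v(\rho_1(\mathsf P_{v-1})+\rho_1(\mathsf P_{v-2}))$. Each pass removes at least the two end edges of a path. These observations give the following predictable fractions.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & edge & star with $j\ge2$ edges & $\mathsf P_4$ & $\mathsf P_5$ & $\mathsf P_6$ & any cycle\\
\midrule
$\rho_0$ & $1$ & $1/(j+1)$ & $0$ & $0$ & $0$ & $0$\\
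$\rho_1$ & $1$ & $1$ & $1$ & $4/5$ & $3/5$ & $0$\\
$\rho_2$ & $1$ & $1$ & $1$ & $1$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Example problems: triangles and dense subgraphs}

\begin{corollary}\label{cor:triangle}
Let $\eta$ be the number of triangles. In the two cases of Theorem~\ref{thm:row},
\[
R_{s,k}(\eta)=(1+o(1))\binom n3p^3(1-p)^2\cdot
\begin{cases}1+p&\text{in case (1)},\\ 1-p&\text{in case (2)}.\end{cases}
\]
\end{corollary}

The two plateaus also differ for the NP-hard densest subgraph problem with prescribed size.

\begin{corollary}\label{cor:dense}
Fix a sufficiently small $\gamma>0$, and let $\eta$ be the largest number of edges spanned by $n-\lfloor\gamma n\rfloor$ vertices. Then $\eta$ is noise stable. Its optimal error in case (1) of Theorem~\ref{thm:row} exceeds that in case (2) by $\Omega(\Var\eta)$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:examples}.

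\section{Conclusion}
\label{sec:conclusion}

On a dense random graph, a recurrent model with subquadratic memory predicts a noise-stable invariant only as well as message passing that respects the order of the input. This yields a formula for the optimal error. A ReLU network of nearly linear width approaches the one-pass optimum with a sample size independent of $n$.

We have not determined the error for memory between $n$ and $n\log n$ bits, nor for sparse graphs. The exact formula for the symmetric encoding also remains open. In that encoding, the rows at each corner of a triangle reveal two of its three sides. This leads to a number-on-the-forehead communication problem, an obstacle that is familiar from adjacency-list streams \citep{kmpv}.

\begin{thebibliography}{99}\small

\bibitem[Ahn et~al.(2016)]{ahn} K.~Ahn, D.~Medarametla and A.~Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

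\bibitem[Akpinar et~al.(2019)]{akpinar} N.-J.~Akpinar, B.~Kratzwald and S.~Feuerriegel. Sample complexity bounds for recurrent neural networks with application to combinatorial graph problems. arXiv:1901.10289.

\bibitem[Bar-Yossef et~al.(2002)]{baryossef} Z.~Bar-Yossef, R.~Kumar and D.~Sivakumar. Reductions in streaming algorithms, with an application to counting triangles in graphs. \emph{SODA}, 2002.

\bibitem[Benjamini et~al.(1999)]{bks} I.~Benjamini, G.~Kalai and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 1999.

\bibitem[Bhattamishra et~al.(2024)]{bhattamishra} S.~Bhattamishra, M.~Hahn, P.~Blunsom and V.~Kanade. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347.

\bibitem[Braverman et~al.(2020)]{bgw} M.~Braverman, S.~Garg and D.~Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.

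\bibitem[Chakrabarti and Regev(2012)]{cr} A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.} 41, 2012.

\bibitem[Chen et~al.(2020)]{chen} M.~Chen, X.~Li and T.~Zhao. On generalization bounds of a family of recurrent neural networks. \emph{AISTATS}, 2020.

\bibitem[Hadar et~al.(2019)]{hadar} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.

\bibitem[Janson(1994)]{janson} S.~Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. \emph{Mem. Amer. Math. Soc.} 111, 1994.

\bibitem[Jones and Pesenti(2024)]{jones} C.~Jones and L.~Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.

\bibitem[Kallaugher et~al.(2018)]{kkp} J.~Kallaugher, M.~Kapralov and E.~Price. The sketching complexity of graph and hypergraph counting. arXiv:1808.04995.

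\bibitem[Kallaugher et~al.(2019)]{kmpv} J.~Kallaugher, A.~McGregor, E.~Price and S.~Vorotnikova. The complexity of counting cycles in the adjacency list streaming model. \emph{PODS}, 2019.

\bibitem[Kapralov et~al.(2014)]{kks} M.~Kapralov, S.~Khanna and M.~Sudan. Streaming lower bounds for approximating MAX-CUT. arXiv:1409.2138.

\bibitem[Koiran and Sontag(1998)]{koiran} P.~Koiran and E.~Sontag. Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Appl. Math.} 86, 1998.

\bibitem[Linial et~al.(1993)]{lmn} N.~Linial, Y.~Mansour and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40, 1993.

\bibitem[Marton(1986)]{marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.

\bibitem[Montanari and Wein(2022)]{montanari} A.~Montanari and A.~Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

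\bibitem[Nisan and Wigderson(1993)]{nw} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 1993.

\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Rashtchian et~al.(2021)]{rashtchian} C.~Rashtchian, D.~Woodruff, P.~Ye and H.~Zhu. Average-case communication complexity of statistical problems. \emph{COLT}, 2021.

\bibitem[Sherstov(2012)]{sherstov} A.~Sherstov. The communication complexity of gap Hamming distance. \emph{Theory Comput.} 8, 2012.

\bibitem[Talagrand(1995)]{talagrand} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.

\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Vidick(2012)]{vidick} T.~Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. \emph{Chicago J. Theoret. Comput. Sci.}, 2012.

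\bibitem[Wen et~al.(2024)]{wen} K.~Wen, X.~Dang and K.~Lyu. RNNs are not transformers (yet): the key bottleneck on in-context retrieval. arXiv:2402.18510.

\end{thebibliography}

\appendix

\section{Related work on streaming and communication}

\textbf{Streaming lower bounds.} A recurrent model is a non-uniform streaming algorithm. Space lower bounds are known for sketching subgraph counts \citep{kkp} and for approximating the maximum cut \citep{kks}. Average-case bounds are known for detecting planted structures \citep{rashtchian} and for estimating the sum of independent bits \citep{bgw}.

\textbf{Inner products.} The simplest relative of our problem is to estimate the inner product of two random vectors held by two players. This is the gap-Hamming problem \citep{cr}, and \citet{hadar} give sharp bounds for the related problem of estimating a correlation. From \citet{vidick} and \citet{sherstov} we take the idea that a large set of inputs remains spread out in most directions. We apply it to multilinear forms in tensors built from the inputs, and we keep track of the full variance.

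\textbf{Rounds and graph matrices.} Our induction over the steps of a protocol is analogous to lower bounds for pointer chasing \citep{nw}, with vectors in place of pointers. In Appendix~\ref{app:full}, the reduction from long cycles to two players follows the approach of \citet{kmpv}, and the moment calculation is an instance of the trace method for graph matrices \citep{ahn}.

\section{Theoretical contributions}

\subsection{Proof technique and preliminaries}

We give each epoch to a different player and reveal the state whenever an epoch ends. Given these states, the inputs of the players are still independent. The conditional variance of a multilinear form in their inputs is therefore a sum of nonnegative terms. We show that, for a pattern that cannot be peeled, one of these terms already accounts for almost all of the unconditional variance. By the law of total variance, the conditional mean is then small.

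\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix, $|D|=(D^2)^{1/2}$. For $x\in\R^m$, we put $\langle x^q\rangle=m^{-1}\sum_ux(u)^q$ and write $\diag(x^2)$ for the diagonal matrix of squared entries. The standard basis vectors are $\mathbf e_u$.

A sequence of random variables indexed by $m$ is \emph{tame} if each of its moments is bounded uniformly in $m$. A vector is tame if these bounds hold uniformly over its entries. A variable is \emph{negligible} if it is tame and tends to zero in probability. Negligible variables tend to zero in $L^1$, and the product of a tame and a negligible variable is negligible.

\textbf{Standard facts.} We use the following four results.
\begin{enumerate}[label=(F\arabic*),topsep=2pt]
\item For $q\ge2$, a multilinear polynomial $g$ of degree at most $K$ in the $\xi_e$ satisfies $\|g\|_{L^q}\le C(p,q)^K\|g\|_{L^2}$ \citep[Chapter 10]{odonnell}.
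\item If an $m\times m$ matrix $X$ has independent, centered, uniformly bounded entries, then $\|X\|/\sqrt m$ is tame \citep[Theorem 4.4.5]{vershynin}.
\item If $\mu$ is a product measure on $q$ coordinates, then any $\nu$ can be coupled with $\mu$ at expected Hamming distance at most $\sqrt{q\,\mathrm{KL}(\nu\|\mu)/2}$ \citep{marton}.
\item A convex $1$-Lipschitz function $g$ of independent, uniformly bounded variables satisfies $\mathbb P(|g-\E g|>t)\le Ce^{-ct^2}$, where $c,C>0$ depend only on the bound \citep{talagrand}.
\end{enumerate}

\subsection{The communication game}
\label{app:game}

Fix a pattern $H$ with $v$ vertices and a number $L$ of players. Each edge is owned by one player. The edges of a player, if there are any, form a star with a designated \emph{center}. Each edge $e=ab$ carries an $m\times m$ matrix $X^e$. All entries of these matrices are independent, and each is either identically zero or distributed as $\xi_{12}$. Define
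\begin{equation}\label{eq:Z}
Z=m^{-v/2}\sum_{u:V(H)\to[m]}\ \prod_{e=ab}X^e(u_a,u_b).
\end{equation}

The players hold independent, finitely valued inputs, and the input of a player includes the matrices of that player's edges. At steps $t=1,\dots,kL$ they speak in cyclic order. Each message has a prescribed length and is a function of the speaker's input and the earlier messages. The transcript $\Pi$ has $\ell$ bits in total. For peeling, the edges of player $i$ belong to epoch $i$. The protocol, the number $k$ and the positions of the zero entries may depend on $m$.

\begin{proposition}\label{prop:game}
As $m\to\infty$, we have $\E\big[\E[Z\mid\Pi]^2\big]\to0$ in each of the following cases:
\begin{enumerate}[noitemsep,topsep=2pt]
\item[(a)] $\ell=o(m^2)$ and $H$ is not peelable in $k$ passes;
\item[(b)] $\ell=o(m)$ and some component of $H$ contains edges of two different players.
\end{enumerate}
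\end{proposition}

By Jensen's inequality, we may lengthen the messages before proving this. Let $\Ff_t$ be generated by the first $t$ lengthened messages, and put $\Ff=\Ff_{kL}$. The event that a given transcript occurs is a product of conditions on the individual inputs. Hence the inputs are independent given $\Ff_t$, and \emph{the conditional law of a player's input changes only when that player speaks}.

We will also use a coupling. The mutual information between $\Ff_\tau$ and the matrices $X$ of one player is at most the transcript length. Applying (F3) to each conditional law gives matrices $X'$ that have the original law of $X$, are independent of $\Ff_\tau$, and satisfy
\begin{equation}\label{eq:couple}
\E\,\#\{\text{entries in which $X$ and $X'$ differ}\}=\mathcal{O}(m\sqrt\ell\,).
\end{equation}
Here $\ell$ includes the added bits.

\subsubsection*{Peeling as a computation}

Give each vertex $a$ a vector $x_a\in\R^m$, initially all ones. When an edge $e=ab$ is deleted at an endpoint $b$ of degree one, remove $b$ and update
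\begin{equation}\label{eq:update}
x_a(u_a)\leftarrow x_a(u_a)\cdot m^{-1/2}\sum_{u_b}X^e(u_a,u_b)\,x_b(u_b).
\end{equation}
At all times, $Z$ equals the expression \eqref{eq:Z} for the remaining graph, with an extra factor $x_a(u_a)$ for each remaining vertex $a$.

We fix the order of deletions within a step. The speaker first deletes all own edges whose non-center endpoint has degree one, removing those endpoints. If the center then has degree one and its edge belongs to the speaker, that edge is deleted and the center is removed. We record four properties.

\begin{enumerate}[label=(P\arabic*),topsep=2pt]
\item In a step that deletes edges, exactly one endpoint of these edges survives. We call it the \emph{receiver}. No other surviving vertex changes its degree or its vector.
\item Immediately after a step, both endpoints of every remaining edge of the speaker have degree at least two.
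\item The vectors are functions of the deleted matrices. So, unconditionally, they are independent of the remaining matrices.
\item The vectors are tame. So is $m^{-1/2}\sum_ux_a(u)$ if $a$ has become isolated. Indeed, these are polynomials of bounded degree with second moment at most one, and (F1) applies.
\end{enumerate}

For part (a), the speaker appends the receiver's new vector to the message. The speaker can compute it, because all current vectors are already in the transcript. Up to normalization, each entry is a sum of polynomially many terms from a fixed finite set, and so it takes polynomially many values. At most $|H|$ vectors are appended, which costs $\mathcal{O}(m\log m)$ bits. All deletions occur in the first $|H|$ passes. By passing to subsequences, we may therefore assume that the sequence of deletions does not depend on $m$.

\subsubsection*{Conditional covariances}

Call a random operator $D\succeq0$ on $(\R^m)^{\otimes d}$ \emph{thin} if $\|D\|$ is tame and $m^{-d}\tr D$ is negligible. We refer to the $d$ tensor factors as \emph{legs}.

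\begin{lemma}\label{lem:cov}
Let $\phi,\phi'$ be random elements of $(\R^m)^{\otimes d}$ with $m^{-d}\E\|\phi-\phi'\|^2\to0$. Let $\Sigma$ and $\Lambda$ be their covariances given $\Ff_\tau$. Suppose that $\Lambda\preceq\lambda I$, where $\lambda$ is tame and $\Ff_\tau$-measurable. Then there is an $\Ff_\tau$-measurable $\Gamma$ such that
\[
0\preceq\Gamma\preceq\Sigma,\qquad\Gamma\preceq\lambda I,\qquad|\Gamma-\Lambda|\text{ is thin}.
\]
\end{lemma}
\begin{proof}
Put $\delta^2=m^{-d}\E[\|\phi-\phi'\|^2\mid\Ff_\tau]$. Expanding $\phi=\phi'+(\phi-\phi')$ and using Cauchy--Schwarz gives $m^{-d}\|\Sigma-\Lambda\|_1\le2\delta\sqrt\lambda+\delta^2$. This tends to zero in probability. Obtain $\Gamma$ from $\Sigma$ by lowering all eigenvalues above $\lambda$ to $\lambda$, and let $P$ project onto the corresponding eigenvectors. Then
\[
\|\Sigma-\Gamma\|_1=\tr P(\Sigma-\lambda I)\le\tr P(\Sigma-\Lambda)\le\|\Sigma-\Lambda\|_1 .
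\]
Finally, $\|\Gamma-\Lambda\|\le\lambda$.
\end{proof}

Let $X_1,\dots,X_r$ be the matrices of distinct edges of one player, with rows indexed by the center. Their \emph{open tensor} has $r+1$ legs, one for each vertex of the star, and is
\[
\phi(u,u_1,\dots,u_r)=\prod_jX_j(u,u_j).
\]
Their \emph{closed tensor} with weights $z\in\R^m$ has $r$ legs and is
\[
\phi_z(X)=m^{-1/2}\sum_uz(u)\,X_1(u,\cdot)\otimes\dots\otimes X_r(u,\cdot).
\]

\begin{lemma}\label{lem:star}
Let $\ell=o(m^2)$. Let $\phi$ be an open tensor, or a closed tensor with $r\ge2$ and tame $\Ff_\tau$-measurable weights $z$. Form $\phi'$ in the same way from $X'$, keeping $z$. Then Lemma~\ref{lem:cov} applies, with $\lambda=1$ in the open case and $\lambda=\langle z^2\rangle$ in the closed case.
\end{lemma}
\begin{proof}
Given $\Ff_\tau$, the entries of $\phi'$ are centered and uncorrelated, with variance at most $\lambda$. By \eqref{eq:couple}, the matrices differ in an expected $o(1)$ fraction of their entries. The same then holds for the open tensors, whose entries are bounded. This settles the open case.

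In the closed case, write $\phi_z(X)=m^{-1/2}(X_1\otimes\dots\otimes X_r)^T\sum_uz(u)\mathbf e_u^{\otimes r}$, and replace the matrices one at a time. Consider the replacement of the first, with $\Delta=X_1-X_1'$. Since $r\ge2$, the vectors $\Delta(u,\cdot)\otimes\mathbf e_u^{\otimes(r-1)}$ are orthogonal for different $u$. So $m^{-r}$ times the squared norm of the change is at most
\begin{equation}\label{eq:closed}
\Big(m^{-2}\sum_{u,u'}z(u)^2\Delta(u,u')^2\Big)\prod_{j\ge2}\frac{\|X_j\|^2}m
\le\langle z^4\rangle^{1/2}\Big(m^{-2}\sum_{u,u'}\Delta(u,u')^4\Big)^{1/2}\prod_{j\ge2}\frac{\|X_j\|^2}m .
\end{equation}
The middle factor is negligible, and the others are tame by assumption and (F2). The remaining replacements are handled identically, with some $X_j$ replaced by $X_j'$.
\end{proof}

\subsubsection*{New vectors cannot be anticipated}

Call a tame vector $x$ \emph{spread at time $t$} if $m^{-1}x^TDx$ is negligible for every thin, $\Ff_t$-measurable $m\times m$ matrix $D$.

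\begin{lemma}\label{lem:contract}
Let $D$ be thin and $\Ff_\tau$-measurable, with $d$ legs. For each leg $j$, let $x_j$ be a tame vector, and let $Y_j$ be either $\diag(x_j^2)$ or $x_jx_j^T$. In the second case, assume that $x_j$ is $\Ff_{t_j}$-measurable and spread at time $t_j-1$, where the times $t_j>\tau$ are distinct. Then $m^{-d}\tr(D\bigotimes_jY_j)$ is negligible.
\end{lemma}
\begin{proof}
The quantity is at most $\|D\|\prod_j\langle x_j^2\rangle$, and so it is tame. For any $\kappa>0$ we have $\diag(x^2)\preceq\kappa I+\kappa^{-1}\diag(x^4)$. The second summand contributes at most $\kappa^{-1}$ times a tame variable. Treating the diagonal legs one at a time and letting $\kappa\to\infty$ after $m\to\infty$, we may thus assume that all of them have $Y_j=I$. Taking the partial trace over such a leg and dividing by $m$ preserves thinness and measurability. So we may assume that there are no diagonal legs.

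Contract the remaining legs in increasing order of $t_j$, each time replacing $D$ by
\[
D'=m^{-1}(x_j^T\otimes I)\,D\,(x_j\otimes I).
\]
We have $\|D'\|\le\langle x_j^2\rangle\|D\|$. The normalized trace of $D'$ is $m^{-1}x_j^TD_jx_j$, where $D_j$ is the normalized partial trace of $D$ over the other legs. By induction, $D_j$ is thin and $\Ff_{t_j-1}$-measurable. Hence $D'$ is thin and $\Ff_{t_j}$-measurable. The last contraction leaves a negligible scalar.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\ell=o(m^2)$. If step $t$ deletes an edge, then the new vector $y$ of its receiver is spread at time $t-1$.
\end{lemma}
\begin{proof}
We use induction on $t$. Let $a$ be the receiver, and let $x_a$ and $x_b$ denote vectors just before the step. By \eqref{eq:update}, $y=Q\phi$, where $\phi$ is the open tensor of the edges deleted in this step and
\[
Q=\diag(x_a)\otimes\bigotimes_{b\text{ removed}}m^{-1/2}x_b^T .
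\]
The map $Q$ is $\Ff_{t-1}$-measurable. Put $\Psi=\E[yy^T\mid\Ff_{t-1}]$. We claim that
\begin{equation}\label{eq:claim}
m^{-1}\E\|\Psi-\Psi^0\|_1\to0\quad\text{for some }0\preceq\Psi^0\preceq\theta\diag(x_a^2)\text{ with $\theta$ tame}.
\end{equation}
This suffices. For a thin $\Ff_{t-1}$-measurable $D$ it gives
\[
\E[m^{-1}y^TDy\mid\Ff_{t-1}]\le\|D\|\,m^{-1}\|\Psi-\Psi^0\|_1+\theta\,m^{-1}\tr(D\diag(x_a^2)).
\]
The right side tends to zero in probability by Lemma~\ref{lem:contract}. The conditional Markov inequality then shows that the tame variable $m^{-1}y^TDy$ is negligible.

If $t\le L$, the speaker has not spoken before. Then $\phi$ is independent of $\Ff_{t-1}$ and $\Psi\preceq QQ^T=\prod_b\langle x_b^2\rangle\diag(x_a^2)$. So \eqref{eq:claim} holds with $\Psi^0=\Psi$.

Now let $t>L$ and $\tau=t-L$. A removed vertex $b$ other than the center has degree one just before step $t$. By (P2), it had degree at least two after step $\tau$. By (P1), it was therefore the receiver at some step strictly between $\tau$ and $t$. Let $t_b$ be the last such step. Then $x_b$ is $\Ff_{t_b}$-measurable and, by induction, spread at time $t_b-1$. The same holds for the center if it is removed at step $t$ and was a receiver between $\tau$ and $t$.

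It remains to consider a center that is removed at step $t$ and was not a receiver between $\tau$ and $t$. Its vector is $\Ff_\tau$-measurable, and its degree before step $t$ is at least two by (P1) and (P2). All its edges are deleted at step $t$. In this case we replace $\phi$ by the closed tensor weighted by the center's vector, and drop the corresponding factor from $Q$. The identity $y=Q\phi$ still holds.

In either case, Lemma~\ref{lem:star} provides $\Gamma$, $\Lambda$ and $\lambda$ at time $\tau$. Put $\Psi^0=Q\Lambda Q^T\preceq\lambda QQ^T$, which has the required form. The times $t_b$ are distinct by (P1). Hence Lemma~\ref{lem:contract} shows that
\begin{equation}\label{eq:small}
m^{-1}\|Q\Gamma Q^T-\Psi^0\|_1\le m^{-1}\tr\big(|\Gamma-\Lambda|\,Q^TQ\big)\quad\text{is negligible}.
\end{equation}
The conditional law of $\phi$ is the same at times $\tau$ and $t-1$, so $\Psi\succeq Q\Gamma Q^T$. On the other hand, by (P3), if we condition only on the current vectors, then $\phi$ is centered with covariance $\Lambda$. Thus $\E\tr\Psi=\E\|y\|^2=\E\tr\Psi^0$. It follows that
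\[
\E\|\Psi-Q\Gamma Q^T\|_1=\E\tr(\Psi-Q\Gamma Q^T)=\E\tr(\Psi^0-Q\Gamma Q^T)=o(m).
\]
Together with \eqref{eq:small}, this proves \eqref{eq:claim}.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:game}(a)}

Consider the graph that remains after step $kL$. Let $\mathcal I\neq\emptyset$ be the set of players who still own an edge, and let $\tau_i$ be the last step of player $i$. Call a non-isolated vertex \emph{private} if all its edges have the same owner, and \emph{shared} otherwise.

For $i\in\mathcal I$, we define a tensor $\phi_i$ from the remaining edges of $i$. Suppose the center is private and was not a receiver after $\tau_i$. By (P1) and (P2), it has degree at least two and an $\Ff_{\tau_i}$-measurable vector. In this case, let $\phi_i$ be the closed tensor weighted by that vector. In all other cases, let $\phi_i$ be the open tensor.

Every private vertex that carries a leg of $\phi_i$ was a receiver after $\tau_i$. For the center this holds by construction. Any other private vertex has degree one, so it holds by (P1) and (P2). By Lemma~\ref{lem:spread}, the vectors of these vertices meet the conditions of Lemma~\ref{lem:contract} with $\tau=\tau_i$.

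Let $\nu_a$ be the number of legs at vertex $a$. Then
\[
Z=\Big\langle\Theta,\bigotimes_{i\in\mathcal I}\phi_i\Big\rangle,\qquad
\Theta=\bigotimes_a\Big(m^{-1/2}\sum_ux_a(u)\,\mathbf e_u^{\otimes\nu_a}\Big).
\]
Here $a$ ranges over the remaining vertices other than the centers of closed tensors, and isolated vertices contribute scalars. The tensor $\Theta$ is $\Ff$-measurable.

Given $\Ff$, the $\phi_i$ are independent. Their conditional means $\mu_i$ and covariances $\Sigma_i$ are the same as at time $\tau_i$. Let $\Gamma_i,\Lambda_i,\lambda_i$ be given by Lemma~\ref{lem:star} at that time. Expand
\[
\E[Z^2\mid\Ff]=\Big\langle\Theta,\bigotimes_i(\Sigma_i+\mu_i\mu_i^T)\,\Theta\Big\rangle
\]
into nonnegative terms. The term that involves only means equals $\E[Z\mid\Ff]^2$. The term that involves only covariances is at least $\langle\Theta,\bigotimes_i\Gamma_i\,\Theta\rangle$. Replacing the $\Gamma_i$ by the $\Lambda_i$ one at a time, we obtain
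\begin{equation}\label{eq:var}
\Var(Z\mid\Ff)\ge\Big\langle\Theta,\bigotimes_i\Lambda_i\,\Theta\Big\rangle-\sum_i\Big(\prod_{j\ne i}\lambda_j\Big)\big\langle\Theta,(|\Gamma_i-\Lambda_i|\otimes I)\,\Theta\big\rangle .
\end{equation}

The partial trace of $\Theta\Theta^T$ onto the $d$ legs of $\phi_i$ is a tame scalar times $m^{-d}\bigotimes_aY_a$. Here $Y_a=\diag(x_a^2)$ if $a$ is shared, and $Y_a=x_ax_a^T$ if $a$ is private. By Lemma~\ref{lem:contract}, each term of the sum in \eqref{eq:var} is negligible. By (P3), the first term is the second moment of $Z$ given only the vectors, so its expectation is $\E Z^2$. Therefore
\[
\E\big[\E[Z\mid\Ff]^2\big]=\E Z^2-\E\Var(Z\mid\Ff)\le o(1). \tag*{\qed}
\]

\subsubsection*{Proof of Proposition~\ref{prop:game}(b)}

This time we do not peel, and private and shared vertices refer to $H$ itself. The variable $Z$ is a product over the components of $H$. Each player who owns a whole component announces its factor, which costs $\mathcal{O}(\log m)$ bits. Let $\zeta$ be the product of the announced factors; it is tame.

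Let $\mathcal I\ne\emptyset$ consist of the other players who own edges. For $i\in\mathcal I$, obtain $\phi_i$ from the open tensor by summing out every private vertex with a factor $m^{-1/2}$. At least one leg remains. Then $Z=\langle\Theta,\bigotimes_i\phi_i\rangle$, where
\[
\Theta=\zeta\bigotimes_{a\text{ shared}}\Big(m^{-1/2}\sum_u\mathbf e_u^{\otimes\nu_a}\Big).
\]
Form $\phi_i'$ from the matrices $X'$ coupled at the final time. It is centered and has a deterministic diagonal covariance $\Lambda_i\preceq I$.

Suppose that Lemma~\ref{lem:cov} applies to each pair $\phi_i,\phi_i'$. Then \eqref{eq:var} holds. The partial trace of $\Theta\Theta^T$ onto the legs of $\phi_i$ is now $\zeta^2m^{-d}I$, so the error terms are negligible. The main term again has expectation $\E Z^2$, and the proof concludes as before.

It remains to check that $m^{-d}\E\|\phi_i-\phi_i'\|^2\to0$. Both tensors are tame by (F1). So it suffices that their difference at a uniformly random index tends to zero in probability. Define
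\[
z(u)=\prod_e\Big(m^{-1/2}\sum_{u'}X^e(u,u')\Big),
\]
where $e$ runs over the player's edges with a private non-center endpoint. Define $z'$ likewise from $X'$. Both vectors are tame. By \eqref{eq:couple}, the expected number of changed entries is $o(m^{3/2})$. Hence each factor of $z(u)$, at a random $u$, changes by $o(1)$ in $L^1$. It follows that $\langle(z-z')^2\rangle$ is negligible.

If the center is shared, an entry of $\phi_i$ is $z(u)$ times a bounded product of matrix entries, and the claim follows. If the center is private, then $\phi_i=\phi_z(X)$ is a closed tensor of the other $r\ge1$ edges. We have
\[
m^{-r}\|\phi_z(X')-\phi_{z'}(X')\|^2\le\langle(z-z')^2\rangle\prod_j\|X_j'\|^2/m ,
\]
which is negligible. For $r\ge2$, the difference $\phi_z(X)-\phi_z(X')$ is controlled by \eqref{eq:closed}, which did not use the measurability of $z$. For $r=1$, it equals $m^{-1/2}\Delta^Tz$. The entries of $z$ with absolute value at most $\kappa$ contribute a vector whose mean absolute entry is at most $\kappa m^{-3/2}\sum_{u,u'}|\Delta(u,u')|$. This tends to zero in $L^1$. The other entries contribute a vector whose mean squared entry is at most $\kappa^{-2}\langle z^4\rangle\|\Delta\|^2/m$. Letting $\kappa\to\infty$ after $m\to\infty$ completes the proof. \qed

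\subsection{Proofs of Theorems~\ref{thm:row} and~\ref{thm:order}}
\label{app:main}

\textbf{Reduction to the game.} Fix an integer $J$. Split the vertices into consecutive blocks $B_1,\dots,B_J$ of size $m=\lfloor n/J\rfloor$, leaving fewer than $J$ vertices over. Call a copy $S$ \emph{regular} if its vertices lie in distinct blocks and its edges in each epoch, if any, form a star. The \emph{type} of $S$ is the graph it induces on the block labels, together with the epoch of each edge. For patterns with at most $K$ edges, the number of types is bounded. Whether a regular copy is peelable depends only on its type.

Given a type $\mathsf t$ and one of its edges $e=ab$, define a matrix on $B_a\times B_b$ by
\[
X^e(u,u')=\xi_{uu'}\cdot\mathbf 1\{uu'\text{ lies in the epoch of }e\}.
\]
The sum of $\xi_S$ over copies of type $\mathsf t$ is then $m^{v/2}Z_{\mathsf t}$, with $Z_{\mathsf t}$ as in \eqref{eq:Z}. A recurrent model gives a protocol of length $\ell=kLs$: player $i$ holds epoch $i$ and announces the state at its end. The final state $h$ is part of the transcript.

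For a collection $\mathcal T$ of types with at most $K$ edges, let $\eta_{\mathcal T}$ be the part of the expansion of $\eta$ on copies with a type in $\mathcal T$. Suppose that $\E[Z_{\mathsf t}\mid h]\to0$ in $L^2$ for all $\mathsf t\in\mathcal T$. The coefficients $\hat\eta(H)m^{v/2}$ are $\mathcal{O}(\sqrt{\Var\eta})$, so $\|\E[\eta_{\mathcal T}\mid h]\|_{L^2}=o(\sqrt{\Var\eta})$. The best output is $g=\E[\eta\mid h]$, and it satisfies
\begin{align}
\E(\eta-g)^2&\ge2\E[(\eta-g)\eta_{\mathcal T}]-\E\eta_{\mathcal T}^2\notag\\
&=\E\eta_{\mathcal T}^2-2\Cov\big(\eta,\E[\eta_{\mathcal T}\mid h]\big)=\E\eta_{\mathcal T}^2-o(\Var\eta).\label{eq:lower}
\end{align}
Conversely, a model that computes $Z_{\mathsf t}$ for all $\mathsf t\in\mathcal T$ can output $\E\eta+\eta_{\mathcal T}$. Its error is
\begin{equation}\label{eq:upper}
\Var\eta-\E\eta_{\mathcal T}^2 .
\end{equation}
In both formulas, $\E\eta_{\mathcal T}^2$ is the sum over $H$ of $w_H$ times the fraction of copies of $H$ with a type in $\mathcal T$.

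\medskip
\noindent\textit{Proof of Theorem~\ref{thm:order}.} Consider a random copy of a pattern with at most $K$ edges. Its vertices fail to lie in distinct blocks with probability at most $2K^2/J+o(1)$. Two given disjoint edges fall in the same epoch with probability at most $\beta+o(1)$. An epoch with $q$ pairs contains at most $q^{3/2}$ triangles. So all epochs together contain at most $\sqrt\beta N^{3/2}$ triangles, and a given triangle falls in one epoch with probability $\mathcal{O}(\sqrt\beta)$. A nonempty edge set with no triangle and no two disjoint edges is a star. Hence the fraction of irregular copies is at most $C_K(\sqrt\beta+1/J)+o(1)$.

For the lower bound, apply \eqref{eq:lower} to the non-peelable types, using Proposition~\ref{prop:game}(a). For the upper bound, store the current epoch and perform the updates \eqref{eq:update} for every peelable type. This takes $\beta N+\mathcal{O}(n\log n)$ bits, and \eqref{eq:upper} applies. In both bounds, let $J\to\infty$ after $n\to\infty$. \qed

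\medskip
\noindent\textit{Proof of Theorem~\ref{thm:row}.} Take $L=J$, and let epoch $i$ consist of the rows in $B_i$. Leftover rows join the last epoch. Every copy with vertices in distinct blocks is regular, and we take block $i$ as the center of player $i$. For such a copy, each epoch meets at most one of its rows. Thus peeling by epochs is the same as peeling by rows, and a component lies in one epoch exactly when it lies in one row. The irregular fraction is at most $2K^2/J+o(1)$.

In case (2), Proposition~\ref{prop:game}(a) applies to the non-peelable types. The peelable types can be computed with $\mathcal{O}(n\log n)$ bits. Indeed, the update of the center's vector at $u$ needs only row $u$ and the stored vectors. If the center is removed, the sum in \eqref{eq:update} is accumulated row by row and multiplied into the receiver's vector when the epoch ends. So only one row has to be stored at a time.

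In case (1), Proposition~\ref{prop:game}(b) applies unless every component of the type lies in one epoch. For the types of that kind, $Z_{\mathsf t}$ is a normalized product of sums of the form $\sum_{u\in B_i}\prod_j\sum_{u'\in B_j}\xi_{uu'}$, where the product is over some blocks $j>i$. These are computed with a bounded number of counters of $\mathcal{O}(\log n)$ bits.

In both cases, the required memory is at most $s$ for every fixed $J$ and all large $n$. Put $\Phi_K=\sum_{|H|\le K}(1-\rho(H))w_H$. Applying \eqref{eq:lower} and \eqref{eq:upper} and letting $J\to\infty$ gives
\begin{equation}\label{eq:sandwich}
\Phi_K-o(\Var\eta)\le R_{s,k}(\eta)\le\Phi_K+w_{>K}+o(\Var\eta).
\end{equation}
The sum $\sum_H(1-\rho(H))w_H$ lies between $\Phi_K$ and $\Phi_K+w_{>K}$, which proves the stated inequality. The last assertions follow by letting $K\to\infty$ and using \eqref{eq:lip}. \qed

\subsection{Proof of Theorem~\ref{thm:full}}
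\label{app:full}

Use the same blocks, and let a type be just a graph on the block labels. By \eqref{eq:lower}, it suffices to show that $\E[Z\mid h]\to0$ in $L^2$ for each type whose pattern lies in $\mathcal H_r$. Such a pattern has two disjoint edges $e_1,e_2$ that are joined by $r$ vertex-disjoint paths using neither of them.

Condition on all pairs outside the matrices of $e_1$ and $e_2$, and view these matrices as vectors $X_1,X_2\in\R^{m^2}$. Then $Z=X_1^TQX_2$ for a known matrix $Q$. Since $e_1$ and $e_2$ are disjoint, no block of rows meets both matrices. The states at the ends of the blocks therefore form a two-player transcript $\Pi$ of length $\ell=kJs=o(m^r)$. Given also $\Pi$, the vectors $X_1,X_2$ are independent. Let $\mu_i$ and $\Sigma_i$ be their conditional means and covariances.

\textbf{Few directions lose variance.} Fix $\delta\in(0,1)$, and let $P_i$ project onto the eigenvectors of $\Sigma_i$ with eigenvalue below $1-\delta$. For each fixed value of the transcript, $g(x)=\|P_i(x-\mu_i)\|$ is convex and $1$-Lipschitz. Under the product law, its second moment is at least $\rk P_i$. By (F4) and a union bound over the $2^\ell$ transcripts,
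\[
\E\big[(\sqrt{\rk P_i}-g(X_i))_+^2\big]=\mathcal{O}(\ell+1).
\]
Given the transcript, however, $g(X_i)$ has mean at most $\sqrt{(1-\delta)\rk P_i}$. Jensen's inequality now gives $\E\rk P_i=\mathcal{O}((\ell+1)/\delta^2)$. Since $\Sigma_i\succeq(1-\delta)(I-P_i)$, the conditional variance of $Z$ is at least
\begin{equation}\label{eq:two}
\tr(\Sigma_1Q\Sigma_2Q^T)\ge(1-\delta)^2\Big(\|Q\|_F^2-\big(\sqrt{\rk P_1}+\sqrt{\rk P_2}\big)\|QQ^T\|_F\Big).
\end{equation}

\textbf{The fourth moment of $Q$.} We claim that $\E\|QQ^T\|_F^2=\mathcal{O}(m^{-r})$. This quantity is $m^{-2v}$ times a sum over four maps $u^1,\dots,u^4:V(H)\to[m]$. On $e_1$ they satisfy $u^1=u^2$ and $u^3=u^4$. On $e_2$ they satisfy $u^2=u^3$ and $u^4=u^1$. Each summand is the expected product of the matrix entries that these maps select on the other edges. It is bounded, and it vanishes if some entry is selected exactly once.

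In a nonzero summand, the four values at each vertex are therefore either all equal or split into two equal pairs. If both ends of an edge other than $e_1,e_2$ are split, they are split in the same way, since otherwise four different entries would be selected. The splittings allowed on $e_1$ and on $e_2$ differ. So each of the $r$ disjoint paths contains a vertex at which all four values are equal. There are thus $\mathcal{O}(m^{2v-r})$ nonzero summands, which proves the claim.

Finally, $\E\|Q\|_F^2=\E Z^2=1$. By Cauchy--Schwarz, the right side of \eqref{eq:two} has expectation $(1-\delta)^2-o(1)$. As $\delta$ is arbitrary, the conditional mean of $Z$ tends to zero in $L^2$. By Jensen's inequality, so does $\E[Z\mid h]$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}
\label{app:learn}

\textbf{Features.} Use the blocks and epochs from the proof of Theorem~\ref{thm:row}. For each forest $F$ with at most $K$ edges, sum $\xi_S$ over the regular copies that are peelable in one pass and avoid $B_J$. Normalize the sum to variance one and call it $\chi_F$, omitting empty sums. There are $2^{\mathcal{O}(K)}$ features, and they are centered and orthonormal. Put $\theta_F=\E[\eta\chi_F]$. If $J$ is large in terms of $K$ and $\varepsilon$, then for large $n$,
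\begin{equation}\label{eq:approx}
\Var\eta-\sum_F\theta_F^2\le\sum_{|H|\le K}(1-\rho_1(H))w_H+w_{>K}+\tfrac\varepsilon2\Var\eta .
\end{equation}

\textbf{The recurrent layer.} Run the row-by-row algorithm with $A_e-p$ in place of $\xi_e$ and without the factors $m^{-1/2}$. Every stored number is then a polynomial in $p$ of bounded degree, whose coefficients are integers with $\mathcal{O}(\log n)$ bits. We keep these coefficients in binary registers.

Processing a row takes $\mathcal{O}(n)$ additions, multiplications and selections. With schoolbook arithmetic and balanced summation trees, it is done by one Boolean circuit with $\mathcal{O}(n\log^2n)$ NOR gates and polylogarithmic depth. The inputs of the circuit are the registers, a buffer holding the row, and a one-hot row counter. For the first row of $B_J$, the circuit instead forms the final sums and products and writes them to output registers.

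Each gate becomes a unit $(1-z_1-z_2)_+$. If the inputs of the circuit are held fixed, its outputs are correct after a number of steps equal to its depth. For the control logic, note that a conjunction of $j$ literals is the unit $(z_1+\dots+z_j-j+1)_+$. A bit may be stored as a sum of mutually exclusive conjunctions, because it is only ever read linearly. Hence one recurrent step can shift a register, or overwrite a bit conditionally on other bits.

We use a shift register for the last $n$ inputs, and one-hot counters for the current row and column. When the column counter reaches $n$, the counters move to the start of the next row, the shift register is copied to the buffer, and the circuit's outputs are copied to the registers. Column $j$ is then always at depth $n-j$ of the buffer. In this way each row is processed while the next is read. A flag stops all copying after the second row of $B_J$. Up to that point every row has at least $m-2$ entries, so the circuit has time to settle.

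All units take values in $\{0,1\}$, and there are $\mathcal{O}(n\log^2n)$ of them. Each $\chi_F$ is a linear function of the digits in the output registers. Hence every affine combination of the features is an affine readout.

\textbf{Fitting the readout.} Let $M$ be even, and let $(G_j,y_j)$ be the samples, with mean label $\bar y$. Let $\tilde\chi_F$ be $\chi_F$ clipped to $[-M^{1/4},M^{1/4}]$. Define
\[
\hat\theta_F=\frac1M\sum_{j=1}^{M/2}(y_{2j}-y_{2j-1})\big(\tilde\chi_F(G_{2j})-\tilde\chi_F(G_{2j-1})\big),\qquad f=\bar y+\sum_F\hat\theta_F\chi_F .
\]
The estimate $\hat\theta_F$ has mean $\Cov(\eta,\tilde\chi_F)$ and variance at most $4M^{-1/2}\Var\eta$. Its squared bias is at most $\E(\chi_F-\tilde\chi_F)^2\,\Var\eta\le M^{-1/2}\E\chi_F^4\,\Var\eta$, and $\E\chi_F^4=2^{\mathcal{O}(K)}$ by (F1). By orthonormality,
\[
\E(f-\eta)^2=\Var\eta-\sum_F\theta_F^2+\sum_F\E(\hat\theta_F-\theta_F)^2+\frac{\Var\eta}M .
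\]
The last two terms total at most $2^{\mathcal{O}(K)}M^{-1/2}\Var\eta$. This is at most $\frac\varepsilon2\Var\eta$ for some $M\le C^K/\varepsilon^2$. The theorem follows from \eqref{eq:approx} and the lower bound in \eqref{eq:sandwich}, which for $\rho=\rho_1$ uses only $s=o(n^2)$. \qed

\section{Details for the examples}
\label{app:examples}

Write $\sigma=\sqrt{p(1-p)}$.

\medskip
\noindent\textit{Proof of Corollary~\ref{cor:triangle}.} Substitute $A_e=p+\sigma\xi_e$ in the triangle count. Only the edge, the path $\mathsf P_3$ and the triangle have nonzero shares. The last two shares are $3\binom n3p^2\sigma^4$ and $\binom n3\sigma^6$. The edge term is a function of the number of edges, so a model can add or subtract it exactly using $\mathcal{O}(\log n)$ extra bits. Such a change of $s$ does not affect either case of Theorem~\ref{thm:row}. We may therefore apply the theorem, with $K=3$, to $\eta$ minus its edge term. Since $\rho_0(\mathsf P_3)=1/3$ and $\rho_k(\mathsf P_3)=1$, the errors are asymptotic to $\binom n3(2p^2\sigma^4+\sigma^6)$ and $\binom n3\sigma^6$. \qed

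\medskip
\noindent\textit{Proof of Corollary~\ref{cor:dense}.} It suffices to show that $w_{\mathsf P_3}=\Omega(n^2)$. Indeed, $\eta$ is Lipschitz, so \eqref{eq:lip} then gives $\Var\eta=\Theta(n^2)$ and noise stability. As $\rho_k\ge\rho_0$, the two errors then differ by at least $\frac23w_{\mathsf P_3}-o(n^2)$.

Let $S$ be an optimal vertex set, and put $d_u=\sum_{u'\ne u}\xi_{uu'}$. The complement of $S$ minimizes $\sum_{u\in T}d_u-\sum_{e\subseteq T}\xi_e$ over sets $T$ of size $\lfloor\gamma n\rfloor$. By Hoeffding's inequality and a union bound,
\[
\E\max_T\Big|\sum_{e\subseteq T}\xi_e\Big|\le C\gamma^{3/2}\sqrt{\log(e/\gamma)}\,n^{3/2}.
\]
For comparison, fix $\lfloor\gamma n\rfloor$ disjoint pairs of vertices and take from each the vertex with smaller $d_u$. This set has $\E\sum_{u\in T}d_u\le-c\gamma n^{3/2}$, where $c>0$ depends only on $p$. Since $\E\sum_ud_u=0$, we conclude for small $\gamma$ that $\E\sum_{u\in S}d_u\ge\frac c2\gamma n^{3/2}$.

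Next, $\nabla_e\eta\le\mathbf 1\{e\subseteq S\}$ if $e$ is an edge, and the reverse inequality holds if it is not. Since $\nabla_e\eta$ is independent of $\xi_e$, this gives
\[
\sum_e\E\big|\nabla_e\eta-\mathbf 1\{e\subseteq S\}\big|\le C\sum_e\E\big[\xi_e(\mathbf 1\{e\subseteq S\}-\nabla_e\eta)\big]=C\,\E\sum_{e\subseteq S}\xi_e=\mathcal{O}(n^{3/2}).
\]
Using this bound and Cauchy--Schwarz, we obtain
\[
\hat\eta(\mathsf P_3)\,|\mathcal C(\mathsf P_3)|=\frac\sigma2\sum_{u\ne u'}\E[\nabla_{uu'}\eta\cdot d_u]
=\frac\sigma2(|S|-1)\,\E\sum_{u\in S}d_u+\mathcal{O}(n^{9/4})=\Omega(n^{5/2}).
\]
As $|\mathcal C(\mathsf P_3)|=3\binom n3$, it follows that $w_{\mathsf P_3}=\Omega(n^2)$. \qed

\end{document}
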